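# A Short Proof of the Game Characterization for Popperian Parallel Learning

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In the model of parallel learning due to Kinber, Smith, Velauthapillai, and Wiehagen [3, 4], a machine reads $n$ distinct functions from a class and makes one guess for each. At least $m$ of the guesses must be right. If the machine may only guess total functions, one obtains the criterion $(m,n)PFIN$. The inclusion problem asks when $(m,n)PFIN\subseteq(h,k)PFIN$. For $k\le n$ the answer is $n-m\le k-h$ (see [6, Corollary 1.4]). For $k\ge n$, Kummer and Stephan [6, Theorem 2.3] proved that the inclusion holds iff the player Boris wins a certain finite marker game. Games were later used to decide inclusions between teams of finite learners as well [2].

In this paper we give a simpler proof of the theorem of Kummer and Stephan, for the same game and all $k\ge n$. Their proof represents the nodes of the board by initial segments of functions. This representation changes from stage to stage, and each direction of the proof needs a five-step algorithm to maintain it. We use no such representation. In our diagonalization a node is a *value* of a function:

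*The function belonging to a marker maps $t$ to the place where the marker stands at time $t$.*

These functions are automatically total. A guess for such a function names, by a single value, the node to which Boris should move, and a correct guess makes him follow the marker. In the other direction, each of Boris' functions just copies the values belonging to a marker on the same node.

The game, the conditions (I)–(III) below, and the plan of turning the two players' strategies into a diagonalization and a simulation come from [6]. So does the nonuniform way of joining the single diagonalizations into one class, which goes back to [3, 4]. Repeating a value while waiting for a computation is a standard device; it occurs in [6] and in the work on popperian teams [1, 5]. Our contribution is the simpler correspondence between plays and functions. The proof uses no result of these papers.

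### 1.1 Notation and Definitions

We write $\omega$ for the natural numbers and $\omega^*$ for the tree of finite sequences over $\omega$, with root $\lambda$ and concatenation $\star$. A number $j$ also denotes the node of length one with entry $j$. A node *extends* each of its initial segments, including itself. We fix a recursive bijection $\langle\cdot,\cdot\rangle:\omega\times\omega^*\to\omega$. The sequence $f(0),\dots,f(s-1)$ is written $f\restriction s$.

An *$n$-ary machine* is a total recursive function which maps each $n$-tuple of finite sequences to the symbol ? or to an $n$-tuple of programs. Its *answer* on $f_1,\dots,f_n$ is its first output other than ? on the inputs $(f_1\restriction s,\dots,f_n\restriction s)$, $s=0,1,\dots$, if there is one. A machine is *popperian* if all programs that it outputs, on any input, compute total functions.

**Definition 1.1** [3, 6] Let $1\le m\le n$. A class $S$ of total recursive functions belongs to $(m,n)PFIN$ if there is a popperian $n$-ary machine which answers on all pairwise distinct $f_1,\dots,f_n\in S$, and whose $i$-th program then computes $f_i$ for at least $m$ indices $i$.

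## 2 The Game-Theoretical Characterization for PFIN

Fix $1\le m\le n\le k$ and $1\le h\le k$. A *row* is an $n$-element subset of $\{1,\dots,k\}$.

### 2.1 The Game

**Definition 2.1** [6] The game $G(m,n;h,k)$ is played on $\omega^*$. For each row $D$ and each $j\in D$, Anke has a marker $\mu_{D,j}$, which starts on node $j$. Boris has markers $\nu_1,\dots,\nu_k$, which start on $\lambda$. A node is *occupied* if it carries a marker of Anke. The players alternate, and Boris begins.

- Boris puts each $\nu_j$ either on an occupied node that extends both $j$ and the present node of $\nu_j$, or on node $0$. A marker on $0$ stays there.
- Anke *splits* a node $\sigma$ that carries at least two of her markers. That is, she spreads all her markers on $\sigma$ over $\sigma\star1,\dots,\sigma\star a$ for some $a\ge2$, leaving none of these nodes empty.

A position is an *A-configuration via* $L$ if $L$ is a set of occupied nodes such that

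- (A1) for each $j$, at most one node of $L$ extends $j$;
- (A2) for each row $D$, at least $m$ of the markers $\mu_{D,j}$ stand in $L$;
- (A3) fewer than $h$ of the markers $\nu_j$ stand in $L$.

If there is no such $L$, the position is a *B-configuration*. Anke wins as soon as a move of Boris results in an A-configuration. Boris wins if she runs out of moves before this happens.

In [6] a marker may be sent to $0$ at any time. Since positions are judged only after Boris' moves, we count this as part of his move.

**Fact 2.2**

(a) *The game is finite. One of the players has a winning strategy, given by a finite table.*

(b) *If two markers share an occupied node, then they shared a node at every earlier time at which both stood on occupied nodes.*

**Proof:** (a) Each splitting increases the number of occupied nodes, which is at most the number of Anke's markers. Each turn offers finitely many choices. So the game tree is finite, and backward induction applies.

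(b) At the earlier time the two markers stood on initial segments of their present node, hence on comparable nodes. But distinct nodes occupied at the same time are incomparable. ∎

### 2.2 The Characterization

**Theorem 2.3** (Kummer and Stephan [6]) *Let $1\le m\le n\le k$ and $1\le h\le k$. Then $(m,n)PFIN\subseteq(h,k)PFIN$ holds exactly if Boris has a winning strategy in $G(m,n;h,k)$.*

**Proof:** $(\Rightarrow)$: Suppose that Boris has no winning strategy, and fix one for Anke. Let $N_0,N_1,\dots$ be an effective list of all partial recursive functions with the inputs and outputs of a $k$-ary machine, each occurring infinitely often. For each $e$, the following procedure conducts a play from the initial position.

1. Run $N_e$ on the constant functions with values $\langle e,1\rangle,\dots,\langle e,k\rangle$ until it answers. Let $\psi_1,\dots,\psi_k$ be the partial functions computed by its programs.
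2. Let $t$ be the current time. Compute $\psi_1(t),\dots,\psi_k(t)$ and then make Boris' move: if $\psi_j(t)=\langle e,\sigma\rangle$ and $\nu_j$ may legally go to $\sigma$, it goes there; otherwise it goes to $0$.
3. If the position is an A-configuration, halt. Otherwise make Anke's move according to her strategy and return to (2).

Time is the number of computation steps so far. Supplying a function value to $N_e$ takes at least one step, and each move takes effect at a single instant. If the procedure halts or gets stuck in a computation, the markers stay where they are. Put

$$F_{e,D,j}(t)=\langle e,\ \text{the node of }\mu_{D,j}\text{ at time }t\rangle. \tag{$*$}$$

This value is found by running the procedure for $t$ steps. So the $F_{e,D,j}$ are total and uniformly recursive, whatever $N_e$ does. They are eventually constant because the game is finite.

*One machine.* Let $N_e$ be a popperian machine. We find functions $f_{e,1},\dots,f_{e,k}$ such that

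- (I) $f_{e,j}(0)=\langle e,j\rangle$, and $f_{e,j}$ is eventually constant;
- (II) every row $D$ contains at least $m$ indices $j$ with $f_{e,j}=F_{e,D,j}$;
- (III) on $f_{e,1},\dots,f_{e,k}$, the machine $N_e$ gives no answer or fewer than $h$ correct programs.

If (1) never ends, no marker ever moves, and the constant functions from (1) will do.

Otherwise (1) ends at some time $t_0$. The $\psi_j$ are total and Anke's strategy wins, so the procedure halts in an A-configuration via some $L$. If a marker $\mu_{D,j}$ ends in $L$, put $f_{e,j}=F_{e,D,j}$. By (A1) and Fact 2.2(b), this does not depend on the choice of $D$. For every other $j$, choose an eventually constant $f_{e,j}\ne\psi_j$ that has the value $\langle e,j\rangle$ on $0,\dots,t_0$. Then (I) holds, and (II) follows from (A2).

No marker moves up to time $t_0$, so every $f_{e,j}$ has the value $\langle e,j\rangle$ on $0,\dots,t_0$. Hence $N_e$ gives the same answer on these functions as in (1). Suppose that $\psi_j=f_{e,j}$. Then $\psi_j=F_{e,D,j}$ for a marker $\mu_{D,j}$ that ends in $L$. Anke does not move during (2), so in every pass through (2) the value $\psi_j(t)$ names the current node of $\mu_{D,j}$. By induction, $\nu_j$ goes there each time: it comes from $\lambda$ or from the previous position of $\mu_{D,j}$, so the move is legal. Thus $\nu_j$ ends in $L$. By (A3) this happens for fewer than $h$ indices $j$, which proves (III).

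*All machines.* Choose $e_0<e_1<\cdots$, noneffectively, so that the $N_{e_i}$ are exactly the popperian $k$-ary machines. Take each $e_i$ so large that the finitely many functions $f_{e_l,j}$ with $l<i$ are constant from the argument $e_i$ on. This is possible because each machine occurs infinitely often in the list. Let

$$S=\{f_{e_i,j}: i\in\omega,\ 1\le j\le k\}.$$

By (I) these functions are recursive and pairwise distinct. By (III), $S\notin(h,k)PFIN$.

Call $e$ the *label* of a function whose first value is $\langle e,j\rangle$ with $1\le j\le k$. Our $n$-ary machine for $S$ answers only if all its inputs have labels. It finds the largest label $e$, and the first row $D$ containing every $j$ for which some input starts with $\langle e,j\rangle$. Such a row exists because there are at most $n$ such $j$ and $n\le k$. For an input starting with $\langle e,j\rangle$ it guesses $F_{e,D,j}$. For an input $g$ with a smaller label it guesses $x\mapsto g(\min(x,e))$.

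All these guesses are total. On distinct inputs from $S$, the guesses of the second kind are correct by the choice of the $e_i$. Those of the first kind belong to distinct $j\in D$, so by (II) at most $n-m$ of them are wrong. Hence $S\in(m,n)PFIN$, and the inclusion fails.

$(\Leftarrow)$: Fix a winning strategy for Boris, and let $M$ witness $S\in(m,n)PFIN$. On input $f_1,\dots,f_k$, the machine $N$ runs $M$ on $(f_j)_{j\in D}$ for every row $D$, and waits until all runs have answered. Let $F_{D,j}$ be the total function guessed for $f_j$ in the run for $D$.

These functions determine a play in which Boris follows his strategy. After his opening move, the play proceeds in phases $t=0,1,\dots$. In phase $t$, Anke takes the nodes whose markers $\mu_{D,j}$ do not all have the same value $F_{D,j}(t)$. She splits them one by one, grouping the markers by this value, and Boris replies to each splitting. Nodes and values are taken in a fixed effective order. At the end of the phase put

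$$g_j(t)=\begin{cases}F_{D,j}(t)&\text{if }\nu_j\text{ shares a node with }\mu_{D,j};\\ 0&\text{if }\nu_j\text{ is on node }0.\end{cases}$$

Because of the splittings, this does not depend on the choice of $D$. The $g_j$ are total, and programs for them can be computed from the answers of $M$. The machine $N$ outputs these programs, so it is popperian.

Now let $f_1,\dots,f_k\in S$ be distinct. Then all runs of $M$ answer. After finitely many phases the position no longer changes. It results from a move of Boris, so it is a B-configuration. Let $L$ be the set of final nodes of those $\mu_{D,j}$ for which $F_{D,j}=f_j$. For fixed $j$ these markers are never separated, so (A1) holds. The success of $M$ gives (A2).

Therefore (A3) fails, and at least $h$ markers $\nu_j$ end on the node of some $\mu_{D,j}$ with $F_{D,j}=f_j$. By Fact 2.2(b), the two markers share a node at the end of every phase, so $g_j=F_{D,j}=f_j$. Thus $S\in(h,k)PFIN$. ∎

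The winner of the game can be found by searching its finite tree, so we recover the following consequence.

**Corollary 2.4** [6] *Given $1\le m\le n\le k$ and $1\le h\le k$, it is decidable whether $(m,n)PFIN\subseteq(h,k)PFIN$.*

## 3 On the Relation to the Original Proof

We compare with the conference text of [6]. We have not consulted its journal version, and we know of no other proof of the theorem. Four parts of the original argument are no longer needed.

- **The translation $\tau_s$ from nodes to finite functions.** It disappears from both directions, along with its update rules and the invariants on monotonicity, length and incomparability. No function is defined as a limit.
- **The reconstruction of Boris' position at every stage.** In [6] his markers are located from finite approximations to the $\psi_j$, and one tests whether he has completed a move. Here one value of each $\psi_j$ gives the whole move.
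- **The normalization of Anke's strategy.** In [6] she is assumed to reach an A-configuration with each move. Here any winning strategy will do.
- **The case of a marker stranded on an interior node.** Every move in our construction is a legal move of the game. Machines that are not popperian need no analysis, since $(*)$ is total for every $e$.
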